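# FLATTENING LOCAL CONSISTENCY: WEISFEILER–LEMAN STAYS HARD AT BOUNDED BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded treewidth makes graph isomorphism easy, and recent methods use small separators to reduce the cost of higher-order refinement. We show that bounded treewidth does not make $k$-FWL equivalence easy. Our main result is a flattening theorem. For every $p\ge3$, any $n$ constraints of arity at most three can be rewritten as $O_p(n\log^3 n)$ constraints along a strip of width $O(p)$, without changing the winner of the game in which $p$ pebbles are placed on constraints. We apply it to connected, uncolored, bounded-degree graphs with $N$ vertices and bandwidth $O(k)$. On these graphs, $k$-FWL equivalence is P-complete for every $k\ge2$, and refinement can need $N^{k-1-o(1)}$ rounds. For $k\ge3$, no deterministic multitape Turing machine decides equivalence on them in time $O(N^{k-1-\varepsilon})$. No complexity assumption is used. With $k$ in the input, the problem is XP-complete parameterized by treewidth. The width is optimal up to a large constant factor. Finally, already for 2-FWL, complete refinement on long windows of a canonical bounded-width path decomposition can lose dense distinctions.

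## 1 INTRODUCTION

Can a good decomposition always replace dense higher-order refinement? Co-Sparsify, DA, and Stitch2-FWL restrict pair refinement to blocks and triconnected pieces (Chen et al., 2026; Anonymous Authors, 2026a;b). Stitch proves that its local computations match dense 2-FWL under a condition on the rigid pieces. Its authors close by suggesting an extension from two-vertex interfaces to other decompositions of bounded adhesion.

The most favorable test of this program is a path of bounded-size pieces. Isomorphism of such graphs is fixed-parameter tractable, and for fixed width it is in logarithmic space (Lokshtanov et al., 2017; Elberfeld & Schweitzer, 2017). When the treewidth is at most $k$, these algorithms also decide $k$-FWL equivalence, because $k$-FWL then identifies the graph (Kiefer & Neuen, 2022). We prove that the advantage disappears once the width exceeds $k$ by a sufficiently large constant factor. The exponent $k-1$, recently established as a lower bound for unrestricted graphs by Curticapean et al. (2026), already holds at bandwidth $O(k)$.

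The obstacle to such a result is that a narrow interface carries only a bounded number of bits. Our construction carries $O(k)$ values along the strip and represents each original variable by a long sum of these values, recomputed wherever it is needed. Most of the sums coincide as linear functions. We arrange their *order of summation* so that $k+1$ pebbles can verify that two copies of one sum agree, but can exploit no other dependency. A bounded interface then behaves, for the refinement, like arbitrarily many independent variables.

We prove this flattening theorem for arbitrary ternary constraints (Theorem 4), derive time, round, and completeness results at bounded bandwidth (Theorem 9), and give two obstructions to decomposition-guided selectors (Proposition 10).

## 2 CONSTRAINTS, GAMES, AND INTERFACES

Graphs are finite, simple, and uncolored. A graph has *bandwidth* at most $w$ if some ordering of its vertices, called a layout, places adjacent vertices at most $w$ apart. Its pathwidth and treewidth are then at most $w$. The notation $O_k$ hides a computable function of $k$. Exponents hidden in "polylog" are absolute.

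**Refinement convention.** Fix $k\ge2$. A *selector* is a set of interactions $(\bar v,t)$, each with a root $\bar v\in V^k$ and a pivot $t\in V$. A root is *active* if it has a selected pivot. For each selected interaction, the tuples $\bar v[t/i]$ obtained by replacing coordinate $i$ with $t$ must be active. Initial colors record equality and adjacency, and

$$c_{r+1}(\bar v)=\Big(c_r(\bar v),\ \{\!\{(c_r(\bar v[t/1]),\dots,c_r(\bar v[t/k])) : (\bar v,t)\text{ selected}\}\!\}\Big).$$

Two graphs are distinguished when their multisets of active colors differ. Dense $k$-FWL selects everything. We write $G\equiv_k H$ if it never distinguishes $G$ from $H$.

**Instances.** An *instance* is a list $S=(C_1,\dots,C_n)$ of constraints, each on one to three variables, over a finite domain. We identify the domain with a cyclic group. The *span* of $S$ is the largest $|i-j|$ for which $C_i$ and $C_j$ share a variable. A *parity system* is an instance over $\mathbb F_2$ in which each constraint prescribes the sum of its variables.

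**The game.** A position of the $p$-pebble game is a set $T$ of at most $p$ constraints, together with an assignment to their variables that satisfies them all. Play starts from the empty position. In each round Spoiler keeps at most $p-1$ members of $T$ and names one constraint. Duplicator must extend the retained assignment to that constraint, and she loses if she cannot.

Let $W_r$ be the set of positions from which she can survive $r$ rounds. These sets decrease with $r$ and are closed under restriction. Put

$$\operatorname{surv}_p(S)=\sup\{r:\text{the empty position lies in }W_r\}.$$

There are finitely many positions, so Duplicator wins exactly when this value is infinite. This is the existential $p$-pebble game, or strong $p$-consistency test, on the binary instance whose variables are the constraints of $S$.

**The graph pair.** For a parity system $S$, construct $G(S)$ as follows.

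1. Take a backbone path $u_0,\dots,u_n$. Attach two leaves to $u_0$ and one leaf to every other $u_i$.
2. For each $i$, add a *fiber* $V_i$ with one vertex per satisfying assignment of $C_i$. Join these vertices to $u_{i-1}$ and $u_i$.
3. Join vertices in different fibers when they disagree on a shared variable.

Let $H(S)$ be the graph obtained after setting all right-hand sides to zero.

The *cells* are the fibers, the individual backbone vertices, and the leaf set of each backbone vertex. Color refinement recognizes them consistently in both graphs. Indeed, the leaves are the vertices of degree one, the backbone consists of their neighbors, and $u_0$ orients it.

Group $V_i$ with $u_i$ and its leaves. If $S$ has span $s$, listing the groups in order gives bandwidth at most $6s+12$. Windows of $s+2$ consecutive groups form a canonical path decomposition. If each variable occurs in at most five constraints, the maximum degree is at most $2+12\cdot4=50$.

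A selector on this pair is *positional* if membership depends only on the cells of the entries, by the same rule in both graphs. The rule may depend arbitrarily on $S$. Dense refinement is positional, as is complete refinement on any collection of bags or unions of bags.

**Lemma 1 (Game and refinement).** *Let $S$ be a parity system and $k\ge2$.*

*(a) If $\operatorname{surv}_{k+1}(S)<\infty$, then $G(S)\not\equiv_k H(S)$.*

*(b) If $\operatorname{surv}_{k+1}(S)\ge r+k$, then no positional selector distinguishes the pair in $r$ rounds.*

*(c) For a given positional selector, (b) still holds when Spoiler is restricted to sets of constraints whose fibers are all met by one selected interaction.*

Appendix A gives the proof.

## 3 FLATTENING: MANY VARIABLES ON A FEW RAILS

Fix $p\ge3$ and an instance $S$ with $n\ge2$ constraints and variable set $X$. We first express $X$ through successively smaller alphabets.

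**Lemma 2 (Alphabet tower).** *There are disjoint alphabets $A_0,\dots,A_L=X$ with $L\ge1$, integers $\Delta_j\ge12$, and sets $\Gamma(a)\subseteq A_{j-1}$ of size $\Delta_j$ for $a\in A_j$, $j\ge1$, with the following properties. Here $\Gamma(Y)=\bigcup_{a\in Y}\Gamma(a)$.*

- *(T1) $|A_0|\le4\cdot10^5p$ and $\Delta_1\cdots\Delta_L=O_p(\log^3(|X|+1))$.*
- *(T2) $|\Gamma(Y)|\ge\frac34\Delta_j|Y|$ whenever $Y\subseteq A_j$, $j\ge1$, and $|Y|\le3p+1$.*
- *(T3) For $x\in X$, the set $\Gamma(x)$ cannot be covered by at most $3p$ sets $\Gamma(x')$ with $x'\ne x$ together with at most $3p$ further letters.*

Appendix B constructs the tower. We call the members of $\Gamma(a)$ the *children* of $a$ and fix an order on them.

**Words.** For $a\in A_0$, let $w(a)=a$. For a higher letter, let $w(a)$ be the concatenation of its children's words. Every $w(x)$ with $x\in X$ is a word over $A_0$ of length $\ell=\Delta_1\cdots\Delta_L$. Write $w(x)_t$ for its $t$-th letter.

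**The flattened instance.** The instance $S^\flat$ has columns $(i,t)\in[n]\times[\ell]$ in lexicographic order. Its constraints are of three kinds.

1. *Rail equations.* Each $b\in A_0$ has a variable $y_{b,i,t}$ in every column. An equation equates it with the variable for $b$ in the next column, if there is one.
2. *Sum equations.* For each variable $x$ of $C_i$ and each $t\in[\ell]$,
$$z_{x,i,t}=z_{x,i,t-1}+y_{w(x)_t,\,i,\,t},\tag{1}$$
where $z_{x,i,0}$ means the constant zero.
3. *Copies.* Column $(i,\ell)$ contains a copy of $C_i$ in which each variable $x$ is replaced by $z_{x,i,\ell}$.

The constraints are listed column by column.

**Proposition 3 (Size and cost).** *The instance $S^\flat$ has $O_p(n\log^3n)$ constraints and span at most $8\cdot10^5p+8$. Each variable occurs in at most five constraints. If $S$ is a parity system, so is $S^\flat$. For a fixed domain, a multitape machine can compute $S^\flat$ in time $O_p(n\operatorname{polylog}n)$. It can also be computed in space $O_p(\log n)$.*

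*Proof.* There are $n\ell$ columns, each with at most $|A_0|+4$ constraints. Constraints sharing a variable lie in equal or consecutive columns. A rail variable occurs in at most two rail equations and three sum equations, and every other variable occurs twice. Once the variables are numbered consecutively, each letter $w(x)_t$ is computed from $O_p(\log n)$ bits of data, as described in Appendix B. □

## 4 FROM A NARROW STRIP TO THE ORIGINAL GAME

**Theorem 4 (Flattening theorem).** *Let $p\ge3$, and let $S$ be an instance with constraints of arity at most three. The same player wins the $p$-pebble game on $S$ and on $S^\flat$. Moreover,*

$$\operatorname{surv}_p(S^\flat)\ge\operatorname{surv}_p(S).\tag{2}$$

The number of pebbles is preserved exactly. Satisfiability need not be preserved, since a solution of $S^\flat$ is determined by only $O(p)$ rail values.

**Why the dependencies stay hidden.** A *valuation* $\gamma$ assigns a domain value to every letter of the tower. A letter $a\notin A_0$ is *balanced* if $\gamma(a)=\sum_{b\in\Gamma(a)}\gamma(b)$. Duplicator keeps only a few letters balanced at any time.

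For a set $T$ of at most $p$ constraints of $S^\flat$, let $\pi(T)$ consist of those $C_i$ for which $T$ contains the copy of $C_i$ or a sum equation with index $i$. Thus $|\pi(T)|\le|T|$. Appendix C associates with $T$ at most $3p$ letters on each level, monotonically in $T$. We say that $\gamma$ *fits* $T$ if the associated letters above level zero are balanced. The same appendix defines the answers that $\gamma$ gives on each constraint.

**Lemma 5 (Consistent answers).** *If $\gamma$ fits $T$ and its values on $X$ satisfy $\pi(T)$, then its answers form a position on $T$.*

**Lemma 6 (Free extension).** *Let $T\subseteq T'$ with $|T'|\le p$, and let $\gamma$ fit $T$. Let $\beta$ be any assignment to the variables of $\pi(T')$ that agrees with $\gamma$ on the variables of $\pi(T)$. Then some valuation fits $T'$, extends $\beta$, and gives the same answers on $T$ as $\gamma$.*

The bound $3p$ does not grow with the height of the tower. This is what allows the bottom alphabet to have size independent of $n$.

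*Proof of Theorem 4.* For (2), Duplicator follows a strategy on $S$. She maintains a valuation that fits the current set $T$ and whose values on $\pi(T)$ are her position in $S$. Removing pebbles preserves this invariant. When Spoiler names a constraint, $\pi(T)$ gains at most one member. If it gains one, she obtains $\beta$ from one round on $S$. Otherwise she keeps her assignment. Lemmas 5 and 6 supply a legal reply in both cases.

Now suppose Spoiler wins on $S$. We first show that he can punish two kinds of disagreement in $S^\flat$ using three pebbles.

Suppose two variables on one rail have different values. He keeps a constraint containing the second variable and walks toward it from the first, alternating two pebbles along the rail equations. Duplicator must preserve the first value and eventually has no reply.

Suppose $z_{x,i,t}$ and $z_{x,i',t}$ have different values. He keeps one constraint containing each. Using the third pebble, he replaces these constraints in turn by the two equations (1) defining those variables. Both equations use the rail $w(x)_t$. Either their rail variables disagree, or $t>1$ and the two preceding sums disagree. Induction on $t$ gives a win.

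Spoiler now plays his winning strategy for $S$ on the copies. As long as the pebbled copies of each variable agree, Duplicator's replies are legal replies in $S$. She must therefore eventually fail to reply or create a disagreement of the second kind. □

Let $\mathcal B_k$ be the class of connected graphs with maximum degree at most $50$ and bandwidth at most $10^7k$. We have not optimized these constants. Taking $p=k+1$ and applying Lemma 1 gives the following.

**Corollary 7 (Flattening parity graphs).** *For every $k\ge2$ and every parity system $S$ with $n\ge2$ constraints, the graphs $G(S^\flat)$ and $H(S^\flat)$ lie in $\mathcal B_k$ and have $O_k(n\log^3n)$ vertices. They satisfy*

$$G(S^\flat)\equiv_kH(S^\flat)\iff G(S)\equiv_kH(S).$$

## 5 LOWER BOUNDS AT BOUNDED BANDWIDTH

To apply the corollary we need hard systems with ternary equations. The next lemma follows the approach of Curticapean et al. (2026). Appendices D–E prove it in the form that flattening requires.

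**Lemma 8 (Hard parity systems).** *Let $k\ge2$, and let $q\ge4$ be a power of two.*

*(a) Some parity system $S$ with $O_k(q)$ constraints and span $O_k(1)$ satisfies $q^{k-1}\le\operatorname{surv}_{k+1}(S)<\infty$.*

*(b) Fix a deterministic multitape machine $M$. From an input of length at most $q/4$ one can compute a parity system on which Spoiler wins with $k+1$ pebbles exactly when $M$ accepts within $q^{k-1}/4$ steps. This can be done in time $O_k(q\operatorname{polylog}q)$, and also in space $O_k(\log q)$.*

**Theorem 9 (Hardness at bounded bandwidth).** *Graphs are given as edge lists, and $N$ denotes their order. The lower bounds hold even when a layout is supplied.*

1. *For every $k\ge2$, deciding $\equiv_k$ on $\mathcal B_k$ is P-complete under logspace reductions.*
2. *For every $k\ge3$ and $\varepsilon>0$, no deterministic multitape Turing machine decides $\equiv_k$ on $\mathcal B_k$ in time $O(N^{k-1-\varepsilon})$.*
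3. *For every $k\ge2$, there are arbitrarily large pairs in $\mathcal B_k$ that $k$-FWL distinguishes, but only after $\Omega_k(N^{k-1}/\log^{3k-3}N)$ rounds. With graphs of bandwidth $O_k(1)$ in place of $\mathcal B_k$, the bound is $\Omega_k(N^{k-1})$.*
4. *With $k$ in the input, deciding $\equiv_k$ is XP-complete parameterized by the width of supplied tree decompositions, path decompositions, or layouts.*

*Proof.* By Lemma 8(b), Proposition 3, and Corollary 7, acceptance within $q^{k-1}/4$ steps reduces to non-equivalence on $\mathcal B_k$. The graphs have order $O_k(q\operatorname{polylog}q)$, and the reduction obeys the resource bounds of Lemma 8(b).

For (1), take $q$ polynomial in the input length and large enough for the given polynomial-time machine. Refinement itself gives membership in P, and P is closed under complement.

For (2), the time hierarchy theorem (Hennie & Stearns, 1966) gives a language decidable in time $O(n^{k-1})$ but not in time $O(n^{k-1-\delta})$ for any $\delta>0$. Take $q=\Theta(n)$ large enough. The assumed algorithm would decide this language in time $(n+n^{k-1-\varepsilon})(\log n)^{O_k(1)}$. This is impossible because $k-1\ge2$.

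For (3), flatten the system of Lemma 8(a). Then $N=O_k(q\log^3q)$. By (2) and Lemma 1, the graphs are distinguished, but not within $q^{k-1}-k$ rounds. The system without flattening gives the second assertion.

For (4), let a machine decide a parameterized problem in time $f(\kappa)n^{g(\kappa)}$, with $f$ and $g$ computable and integer-valued. Taking $k=f(\kappa)+g(\kappa)+2$ and $4n\le q<8n$ gives a parameterized reduction. For membership in XP, $w$-FWL identifies every graph of treewidth at most $w$ when $w\ge2$ (Kiefer & Neuen, 2022). It therefore suffices to run dimension $\min\{k,\max\{w,2\}\}$. □

**Tightness.** At treewidth at most $k$, equivalence is isomorphism and can be decided in time $O_k(N^{C})$ for an absolute constant $C$. The linear dependence of the width on $k$ in (2) therefore cannot be improved. The round bounds match the general upper bound $O_k(N^{k-1})$ of Döring & Neuen (2026), up to logarithmic factors on $\mathcal B_k$ and up to a constant at bandwidth $O_k(1)$. A larger dimension $O(k)$ identifies every graph of $\mathcal B_k$ in $O_k(\log N)$ rounds (Grohe & Verbitsky, 2006).

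**Consistency tests.** Omitting the graph encoding proves the analogues of (1) and (2) for strong $(k+1)$-consistency. The instances are binary, have domain size at most four, and have constraint graphs of bandwidth $O(k)$.

## 6 A BOUNDARY FOR DECOMPOSITION-GUIDED SELECTORS

Stitch-Plus enlarges each rigid piece by one decomposition hop. At larger constant adhesion, even windows of linear length can fail.

**Proposition 10 (Selectors need range and size).** *Fix $k\ge2$.*

*(a) There are $\delta_k>0$ and arbitrarily large pairs in $\mathcal B_k$ with the following property. Dense $k$-FWL distinguishes the pair, but no positional selector does so if the vertices of each selected interaction are pairwise within distance $\delta_kN$.*

*(b) Every positional selector that distinguishes the pairs in $\mathcal B_k$ from Theorem 9(3) has $\Omega_k(N^{k-1}/\log^{3k-3}N)$ active roots.*

*Proof.* For (a), let $C_1$ be $x=0$, let $C_n$ be $x=1$, and let every intermediate constraint be $x'=0$. Spoiler wins on this system, so dense refinement distinguishes the flattened pair. Since $|X|=2$, we have $N=\Theta_k(n)$.

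The bandwidth bound puts fibers with index $i=1$ at distance $\Omega_k(N)$ from fibers with index $i=n$. For small $\delta_k$, no selected interaction meets both kinds. In the restricted game of Lemma 1(c), $\pi(T)$ thus never contains both $C_1$ and $C_n$. Duplicator sets $x'=0$ and chooses $x$ according to whichever of these two constraints is present. Lemmas 5 and 6 let her continue forever.

For (b), suppose each graph has $P$ active roots. Their joint partition stabilizes within $2P$ rounds, so Lemma 1(b) gives $2P>q^{k-1}-k$. □

In particular, for $k=2$, complete refinement on every window of $o(N)$ consecutive bags loses a dense distinction. The decomposition in this example is canonical, has bags of constant size, and is recognized by color refinement.

## 7 RELATED WORK AND LIMITATIONS

Grohe (1999) proved P-completeness on unrestricted graphs, and Berkholz (2012) proved unconditional lower bounds for consistency tests. For refinement rounds, Grohe et al. (2025) obtained $\Omega_k(N^{k/2})$ on unrestricted graphs. The best earlier bound we know at bounded treewidth is the linear bound of Fürer (2001).

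The closest results are those of Curticapean et al. (2026), who prove the $N^{k-1-\varepsilon}$ time bound, the $\Omega_k(N^{k-1})$ round bound, and XP-completeness in $k$. OpenAI (2026) gives an $N^{\Omega(k)}$ time bound. These theorems do not bound the treewidth. Our Appendix D uses the scheme of Curticapean et al.: checksum addresses, values read as sums over $k$ pebbles, and compiled counters and machines. It replaces their check-matrix gadgets by a cover-free family. Our advance is Theorem 4 and the resulting restriction to width $O(k)$, rather than the exponent.

XOR substitution along an expander, analyzed by closure and peeling, comes from Razborov (2016) and Berkholz & Nordström (2016). We iterate the substitution until only $O(p)$ variables remain, and we expose the partial sums so that the pebble number is unchanged. The polynomial set systems are due to Kautz & Singleton (1964). The graph encoding is a variant of those of Cai et al. (1992) and Atserias et al. (2019). Appendix E uses the oblivious simulation of Pippenger & Fischer (1979).

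Our constants are large. The results do not locate the smallest adhesion at which locality fails, and they do not settle Stitch-Plus at adhesion two. Corollary 7 transforms parity graph pairs, not arbitrary pairs. The time bound is for multitape machines, and we prove no superlinear time bound for $k=2$. Finally, the lower bounds concern exact equivalence and positional selectors. They do not exclude a cheaper test that is *stronger* than $k$-FWL; for large $k$, isomorphism testing is such a test on $\mathcal B_k$.

## 8 CONCLUSION

A strip of width $O(p)$ can reproduce the outcome of the $p$-pebble game on any ternary constraint instance, with polylogarithmic overhead. As a result, $k$-FWL equivalence retains the known unconditional lower-bound exponent on graphs whose isomorphism problem is easy. Bounded adhesion alone cannot justify exact local refinement, so some further hypothesis on the pieces or interfaces is necessary. Two questions remain: whether hardness begins at treewidth $(1+o(1))k$, and at which adhesion bounded windows first fail for 2-FWL.

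## A FROM GAMES TO REFINEMENT

*Proof of Lemma 1.* For (a), suppose $G(S)\equiv_kH(S)$. Duplicator then wins the bijective $(k+1)$-pebble game on the two graphs (Cai et al., 1992; Hella, 1996). In that game she offers a bijection before each placement, and the pebbled pairs must form a partial isomorphism. A winning strategy respects color refinement and hence cells.

She uses this strategy on $S$. When Spoiler names $C_i$, she pebbles the all-zero vertex of $V_i$ in $H(S)$ and answers with its image in $G(S)$. The all-zero vertices are pairwise nonadjacent. Their images are therefore satisfying assignments that agree on shared variables, and she survives forever.

We prove (b) and (c) together, taking $W_r$ in the restricted game. A position $(T,\alpha)$ translates the fibers over $T$ from $H(S)$ to $G(S)$ by adding $\alpha$. Extend this map by the identity on the backbone and leaves. It preserves cells, equality, and adjacency.

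We claim that if $(T,\alpha)\in W_r$, then every active root $\bar v$ whose fibers lie over $T$ satisfies
$$c_r(\bar v)=c_r(\bar v+\alpha).$$
This holds for $r=0$. For the step from $r$ to $r+1$, restrict $T$ to the at most $k$ constraints met by $\bar v$. The old colors agree by induction. The selected pivots form a union of cells, the same in both graphs. For each fiber among them, extend $\alpha$ to its constraint within $W_r$ and translate the fiber by this extension. On other cells use the identity. This bijection of pivots preserves messages by induction, which proves the claim.

Now fix an active $k$-tuple of cells. Starting from the empty position in $W_{r+k}$, Duplicator reaches a position in $W_r$ on its constraints. Translation by this position is a color-preserving bijection between the corresponding roots. Summing over tuples of cells gives equal color multisets. □

## B CONSTRUCTING THE TOWER

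### B.1 Polynomial set systems

Put $D=6p$, and choose a prime $\lambda$ with $D^2\le\lambda\le2D^2$. For $e\ge2$, consider the graphs of all polynomial maps $\mathbb F_\lambda\to\mathbb F_\lambda^{e-1}$ of degree less than $D$. These are $\lambda^{D(e-1)}$ subsets of $\mathbb F_\lambda^e$, each of size $\lambda$. Two distinct sets share at most $D-1$ points.

Any $y\le3p+1$ of them cover at least
$$y\lambda-\binom y2D\ \ge\ y\left(\lambda-\frac{D^2}4\right)\ \ge\ \frac34\lambda y$$
points, which is (T2). Also, $3p$ other sets and $3p$ further points cover at most $3pD<\lambda$ points of a given set, which is (T3).

### B.2 Doubling a small alphabet

For every $m\ge4\cdot10^5p$, there are $2m$ twelve-element subsets of $[m]$ satisfying (T2).

Choose the sets independently and uniformly, exposing their elements one at a time. Fix $y\le3p+1$ of them. If they cover fewer than $9y$ points, then at least $3y$ of the $12y$ draws repeat an earlier point. Each draw does so with conditional probability at most $24y/m$. Since $y/m\le10^{-5}$, the probability that some $y$ sets fail is at most
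$$\binom{2m}{y}2^{12y}\left(\frac{24y}m\right)^{3y}\le\left(6\cdot2^{12}\cdot24^3\,(y/m)^2\right)^y\le10^{-y}.$$
The sum over $y\ge1$ is less than one.

### B.3 Assembly

*Proof of Lemma 2.* Start with $4\cdot10^5p$ letters and apply B.2 until the alphabet has at least $\lambda^2$ letters. Discard surplus letters of this last alphabet and identify it with $\mathbb F_\lambda^2$. This part depends only on $p$ and can be found by exhaustive search.

Continue with B.1, identifying each polynomial with its coefficient vector. The successive alphabets are $\mathbb F_\lambda^{e_i}$, where
$$e_0=2,\qquad e_{i+1}=D(e_i-1).$$
Induction gives $e_i-1\ge(D-1)^i$. Stop at the least $h\ge1$ with $\lambda^{e_h}\ge|X|$, and retain $|X|$ letters of the top alphabet.

If $h\ge2$, then $(D-1)^{h-1}\le e_{h-1}\le\log_2|X|$. Since $\lambda\le(D-1)^3$, the polynomial levels contribute a factor
$$\lambda^h\le\lambda\max\{1,\log_2^3|X|\}$$
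to $\ell$. This proves (T1). Every level satisfies (T2), and the top level satisfies (T3). □

To compute $w(x)_t$, write $t-1$ in the mixed radix $\Delta_L,\dots,\Delta_1$ and descend from $x$. Each step is a polynomial evaluation over $\mathbb F_\lambda$ or a lookup in a table depending only on $p$. This takes time $O_p(\operatorname{polylog}n)$ and space $O_p(\log n)$.

## C DUPLICATOR'S STRATEGY ON THE STRIP

### C.1 Descents and closure

Position $t$ of $w(x)$ determines a *descent*
$$x=a_L,\ a_{L-1},\ \dots,\ a_0=w(x)_t,\qquad a_{j-1}\in\Gamma(a_j).$$
We associate this descent with the sum equation (1).

Let $|T|\le p$. For $j<L$, let $Q_j$ contain the level-$j$ letters on the descents of the sum equations in $T$. Include in $Q_0$ the letters of the rail equations in $T$ as well. Each constraint contributes at most one letter per level, so $|Q_j|\le p$.

Define sets $R_j=R_j(T)\subseteq A_j$ from the bottom upward.

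- Put $R_0=Q_0$.
- For $0<j<L$, start with $R_j=Q_j$. Repeatedly add any letter with at least $\Delta_j/2$ children in $R_{j-1}\cup\Gamma(R_j)$.
- Let $R_L$ be the set of variables of $\pi(T)$.

The middle step computes a least fixed point of a monotone rule. Its result is independent of the order of additions and is monotone in $T$. A valuation *fits* $T$ if all letters of $R_1,\dots,R_L$ are balanced. It then fits every subset of $T$.

**Lemma 11 (Closure does not accumulate).** *For every $j$, $|R_j|\le3p$.*

*Proof.* This is immediate for $j=0$ and $j=L$. For the other levels, use induction. Suppose the closure process reaches a set $Y$ of size $3p+1$. Each letter of $Q_j$ contributes at most $\Delta_j$ children. Each added letter contributes at most $\Delta_j/2$ new children outside $R_{j-1}$. By (T2),
$$\tfrac34\Delta_j(3p+1)\ \le\ |\Gamma(Y)|\ \le\ 3p+\tfrac12\Delta_jp+\tfrac12\Delta_j(3p+1).$$
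Thus $\Delta_j(p+1)\le12p$, contradicting $\Delta_j\ge12$. □

The *frozen* letters are those in
$$F_L=R_L,\qquad F_j=R_j\cup\Gamma(R_{j+1})\quad(j<L).$$

### C.2 Answers

For the descent of $(x,t)$, put
$$s_\gamma(x,t)=\sum_{j=1}^{L}\ \sum_{\substack{b\in\Gamma(a_j)\\ b\text{ precedes }a_{j-1}}}\gamma(b).\tag{3}$$
The valuation answers as follows.

- Wherever a rail variable $y_{b,i,t}$ occurs, it receives $\gamma(b)$.
- In equation (1), $z_{x,i,t-1}$ receives $s_\gamma(x,t)$, and $z_{x,i,t}$ receives $s_\gamma(x,t)+\gamma(a_0)$.
- In a copy, $z_{x,i,\ell}$ receives $\gamma(x)$.

Since $s_\gamma(x,1)=0$, this respects the convention for $z_{x,i,0}$. All answers on $T$ depend only on frozen letters.

*Proof of Lemma 5.* Each constraint is satisfied by its own answers, and rail variables are answered consistently. It remains to compare the two occurrences of $z_{x,i,t}$ when both lie in $T$. One of them is in the sum equation for $(x,i,t)$, so the letters $a_1,\dots,a_L$ on its descent are balanced.

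Suppose $t<\ell$. Let $j$ be least such that $a_{j-1}$ is not the last child of $a_j$. By balance, $\gamma(a_0)$ and the terms of (3) with index below $j$ telescope to $\gamma(a_{j-1})$. The descent of $(x,t+1)$ agrees with this descent down to $a_j$, takes the next child there, and then always takes first children. Hence
$$s_\gamma(x,t)+\gamma(a_0)=s_\gamma(x,t+1).$$
If $t=\ell$, every step takes a last child. The entire sum telescopes to $\gamma(x)$, which is the answer in the copy. □

### C.3 Extension

*Proof of Lemma 6.* Write $R_j,F_j$ for the sets of $T$, and $R'_j$ for those of $T'$. We first prove a peeling property for $1\le j\le L$:

> Every nonempty $Y\subseteq R'_j\setminus R_j$ has a member with a child that is neither frozen nor a child of another member of $Y$.

For $j=L$, take any $a\in Y$. By (T3) and Lemma 11, it has a child outside $R_{L-1}\cup\Gamma(R'_L\setminus\{a\})$. This child has the required properties.

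For $j<L$, Lemma 11 gives $|Y|\le3p$. The number of letters with exactly one parent in $Y$ is at least
$$2|\Gamma(Y)|-\Delta_j|Y|\ \ge\ \tfrac12\Delta_j|Y|.$$
Some $a\in Y$ therefore has at least $\Delta_j/2$ such children. Since $a\notin R_j$, fewer than $\Delta_j/2$ of its children lie in $F_{j-1}$. The peeling property follows.

Now set the values on $R'_L$ according to $\beta$, and process $j=L,L-1,\dots,1$. Peeling lists $R'_j\setminus R_j$ as $a^1,\dots,a^m$, with unfrozen children $b^i\in\Gamma(a^i)$ such that $b^i\notin\Gamma(a^{i'})$ for $i'>i$. For $i=m,\dots,1$, change the value of $b^i$ to balance $a^i$. This does not disturb the letters already treated in this stage.

Stage $j$ changes only level $j-1$, so it preserves balance on higher levels. No frozen value ever changes. The letters of every $R_j$ with $j\ge1$ thus remain balanced, and the answers on $T$ remain the same. The final valuation fits $T'$ and extends $\beta$. □

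## D FROM PROGRAMS TO PARITY SYSTEMS

### D.1 Programs

Fix $k\ge2$ and $p=k+1$. The *addresses* are the elements of
$$\Omega=\{u\in\mathbb Z_q^k:u_1+\dots+u_k=0\}.$$
Distinct addresses differ in at least two coordinates. A *fact* is a pair $(\tau,u)$ of a type and an address.

A *program* is a finite set of rules. A rule $\rho$ specifies types $\tau_0,\dots,\tau_s$ with $s\ge1$, shifts $h^1,\dots,h^s\in\Omega$, and a box $B=B_1\times\dots\times B_k$. It permits the inferences
$$(\tau_1,u+h^1),\dots,(\tau_s,u+h^s)\ \Longrightarrow\ (\tau_0,u)\qquad(u\in\Omega\cap B).$$

The fact $(\mathsf{start},0)$ is given, and the target is $(\mathsf{goal},0)$. No rule concludes type $\mathsf{start}$ or has a premise of type $\mathsf{goal}$. Rules concluding type $\mathsf{goal}$ have box $\{0\}^k$. The *depth* of a fact is the least height of a derivation. It is zero for the given fact and infinite for an underivable fact.

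We may assume that the types within each rule are distinct. To ensure this, route every premise through a fresh type by a copying rule. This preserves derivability and does not decrease depth.

**Lemma 12 (Compilation).** *A program with $m$ rules, each with a bounded number of premises, yields a parity system $S$ with $O_k(qm^2)$ constraints. Spoiler wins on $S$ with $k+1$ pebbles exactly when the target is derivable. Moreover, $\operatorname{surv}_{k+1}(S)\ge\operatorname{depth}(\mathsf{goal},0)-1$.*

### D.2 The equations

Choose the least $e\ge2$ with $\lambda^{e-1}\ge m$, and put $A=\mathbb F_\lambda^e$. Then $|A|=O_k(m)$. Appendix B.1 provides at least $m|A|$ sets. Assign distinct sets $\Gamma(\rho,a)\subseteq A$ to the *labels* $(\rho,a)$, where $\rho$ is a rule and $a\in A$.

A *node* is a triple $\nu=(\tau,j,v)$ with $j\in[k]$ and $v\in\mathbb Z_q$. It carries a vector of variables $x[\nu,a]$, $a\in A$. The nodes of the fact $(\tau,u)$ are the $k$ triples $(\tau,j,u_j)$. The *value* of the fact is the sum of their vectors.

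Fix $a_*\in A$. The start equations, one for each $a\in A$, and the goal equation are
$$0=\sum_jx[(\mathsf{start},j,0),a],\qquad 1=\sum_jx[(\mathsf{goal},j,0),a_*].$$
For each rule $\rho$, coordinate $j$, element $v\in B_j$, and letter $a\in A$, add the rule equation $E(\rho,j,v,a)$:
$$x[(\tau_0,j,v),a]=\sum_{i=1}^s\ \sum_{b\in\Gamma(\rho,a)}x[(\tau_i,j,v+h^i_j),b].\tag{4}$$
Order the terms in the same way for all $j$ and $v$. The *letter* of an equation is its index $a$, or $a_*$ for the goal equation.

Split each equation $y_0=y_1+\dots+y_t$ into the *pieces* $z_1=y_1$ and $z_i=z_{i-1}+y_i$ for $2\le i\le t$. Here $z_t$ means $y_0$, and the other $z_i$ are private variables. The pieces form $S$, and there are $O_k(qm^2)$ of them.

### D.3 Spoiler's strategy

Say that Spoiler *holds* a fact if, for some letter $a$, the position assigns values of sum one to the variables $x[\nu,a]$ at its $k$ nodes. He needs at most $k$ pebbles to retain these values. With the spare pebble, he can replace the piece holding any one variable by another piece containing that variable.

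Pebbling the $k$ pieces of the goal equation makes him hold the target. Suppose he holds a derivable fact $(\tau_0,u)$ of positive depth, with letter $a$. Let $\rho$ be the last rule in a derivation of least height. He moves to the last pieces of the $k$ equations $E(\rho,j,u_j,a)$.

Whenever he occupies their $i$-th pieces and the $k$ values $z_i$ sum to one, there are two possibilities. If the terms $y_i$ sum to one, he holds a premise, which has smaller depth. Otherwise $i>1$ and the values $z_{i-1}$ sum to one, so he moves to the preceding pieces.

Eventually he holds the given fact. He then moves to the $k$ pieces of the corresponding start equation, which Duplicator cannot all satisfy. Thus Spoiler wins if the target is derivable.

### D.4 Duplicator's strategy

Duplicator answers a piece by evaluating the partial sums of its whole equation. We may therefore let $T$ be a set of at most $k+1$ unsplit equations.

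A node is *touched* if it occurs in a rule equation of $T$. A fact is *exposed* if all its nodes are touched. Each rule equation touches at most one node of each type, whereas two facts of one type have at least $k+2$ nodes. Hence **at most one fact of each type is exposed**.

Call a total assignment *$r$-good for $T$* if it satisfies $T$ and all start and goal equations, and every exposed fact of depth at most $r$ has value zero. Shrinking $T$ preserves goodness. For $T=\varnothing$, setting one variable of the goal equation to one and everything else to zero is $r$-good for all $r$.

Let $1\le r<\operatorname{depth}(\mathsf{goal},0)$ and $|T|\le k$, and let $E$ be any equation. We turn an $r$-good assignment for $T$ into an $(r-1)$-good assignment for $T'=T\cup\{E\}$, without changing any variable of $T$. Iterating this step proves the survival bound and completes Lemma 12. Nothing is needed unless $E=E(\rho,j,v,a)\notin T$.

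**Step 1: newly exposed facts.** Consider a newly exposed fact of depth at most $r$. The given fact already has value zero. Any other such fact has neither start nor goal type, and it has a node untouched by $T$. Reset the vector at that node to give the fact value zero. The node lies in no other exposed fact and in no start or goal equation. After this step, every fact of depth at most $r$ exposed by $T'$ has value zero.

**Step 2: the new equation.** If $E$ now holds, we are done. Suppose it fails. By the covering property in B.1, choose $b\in\Gamma(\rho,a)$ that is not the letter of an equation in $T$ and lies in the set of no other label occurring in $T$. A variable $x[\nu,b]$ can then occur in $T$ only on the right-hand side of an equation with label $(\rho,a)$.

Call a node *blocked* if it occurs on such a right-hand side in $T$. The premise nodes $\nu_1,\dots,\nu_s$ of $E$ are unblocked, because each determines $E$ among the equations with this label.

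Call a fact *guarded* if it is the given fact, or if it is exposed by $T'$ and has depth at most $r-1$. There is at most one guarded fact of each type. We have two possible repairs.

- If some $\nu_i$ lies in no guarded fact, flip $x[\nu_i,b]$.
- If some $\nu_i$ lies in a guarded fact with another unblocked node $\nu'$, flip both $x[\nu_i,b]$ and $x[\nu',b]$.

Either repair makes $E$ hold, since $\nu'$ has a coordinate different from $j$. It preserves the variables of $T$, the goal equation, and the values of all guarded facts. In particular it preserves the start equations, so the result is $(r-1)$-good.

Suppose neither repair is available. Each $\nu_i$ then lies in a guarded fact $(\tau_i,u^i+h^i)$ whose other nodes are all blocked. Thus $T'$ contains $E(\rho,j',u^i_{j'},a)$ for every $j'\in[k]$, and $u^i\in\Omega\cap B$. Two distinct addresses $u^i$ would require $k+2$ equations. They are therefore all equal to one address $u$.

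The conclusion $(\tau_0,u)$ is exposed and has depth at most $r$, so it has value zero by Step 1. All its premises also have value zero. Adding the $k$ equations $E(\rho,j',u_{j'},a)$ gives zero on both sides. The $k-1$ equations other than $E$ belong to $T$ and hold. Hence $E$ holds, a contradiction. □

## E COUNTERS AND MACHINES

Put $d=k-1$. Identify each address with the integer in $[0,q^d)$ whose base-$q$ digits are its first $d$ coordinates. Since $q$ is a power of two, fixing some bits defines a box. An interval is a union of $O(d)$ boxes.

Rules may also shift a premise by an integer constant modulo $q^d$. Once the carries are fixed, the admissible addresses form a box, and the shift is a translation of $\Omega$. For boundedly many premises, this costs a factor $O_k(1)$ in the number of rules. In particular, rules can flip a specified address bit.

### E.1 The counter

*Proof of Lemma 8(a).* Use the inferences
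$$(\mathsf{start},0)\Rightarrow(\tau,0),\qquad(\tau,u-1)\Rightarrow(\tau,u),\qquad(\tau,q^d-1)\Rightarrow(\mathsf{goal},0).$$
They require $O_k(1)$ rules, and the target has finite depth at least $q^d+1$. Lemma 12 gives the size and survival bounds.

Every shift changes each coordinate by at most $d$ in the cycle $\mathbb Z_q$. List the start and goal equations first, and then the equations (4) by the cyclic distance of $v$ from zero. Keep the pieces of each equation together. There are $O_k(1)$ pieces per distance, and equations sharing a variable have distances differing by at most $2d$. The span is therefore $O_k(1)$. □

### E.2 The machine

*Proof of Lemma 8(b).* Write $K=q^d/4=2^I$. Assume that the tapes are two-way infinite and that halted configurations remain unchanged. On each tape, mark the scanned symbol with the current state.

A *level-$i$ call* receives a window of $4\cdot2^i$ squares on each tape, with the head in $[2^i,3\cdot2^i)$. It returns these windows after $2^i$ steps. A level-zero call applies the transition function.

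For $i>0$, put $b=2^{i-1}$ and make two successive calls of level $i-1$. Before each, a head is at some position $z\in[b,7b)$. On that tape choose the offset
$$e=\min\{\lfloor z/b\rfloor-1,\ 4\},$$
pass the subwindow $[eb,eb+4b)$, and copy back the result. The relative head position lies in $[b,3b)$, as required.

Number the calls of each level chronologically from zero. Give square $y$ of level-$i$ call $c$ the address $c\,2^{i+2}+y\in[0,4K)$. The two subcalls then occupy the two halves of their parent's address range. Each call has phases $0$, $1$, and $2$: before, between, and after its subcalls. Level zero uses only phases $0$ and $2$.

For each level, phase, and tape, use one type per possibly marked symbol and one type per offset. The rules are as follows, where $\varphi\in\{0,1\}$.

1. **Offsets.** A marked symbol in phase $\varphi$ yields the correct offset fact at its address. The offset is determined by three address bits. Rules flipping each of the lowest $i+2$ bits spread this fact over the call's range.
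2. **Passing a window.** Let bit $i+1$ of $u$ equal $\varphi$, numbering bits from zero. Given phase-$\varphi$ offset $e$ at $u$, the subcall's phase-zero symbol at $u$ is the parent's phase-$\varphi$ symbol at $u+(e-4\varphi)b$.
3. **Returning a window.** Suppose the phase-$\varphi$ offset at $u$ is $e$. If the square lies in the selected subwindow, its phase-$(\varphi+1)$ symbol is the subcall's phase-two symbol at $u+(4\varphi-e)b$. Otherwise it is its own phase-$\varphi$ symbol. Three address bits distinguish these cases.
4. **One step.** At level zero, each phase-two symbol is determined by the four phase-zero symbols on every tape.
5. **Input.** From the given fact, bit flips generate an auxiliary fact at every address. Restrictions to boxes then yield the initial level-$I$ windows, with the heads at $K$. The input occupies at most $q/4$ addresses starting at $K$, which differ only in their lowest digit. The input positions carrying any one symbol therefore form a box. The remaining positions form boundedly many intervals of constant content.
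6. **Output.** An accepting mark in phase two of level $I$ yields an acceptance fact. Bit flips carry it to address zero, where it yields the target.

Every rule is sound for the execution. Conversely, induction along the execution derives every true symbol and offset fact. The target is therefore derivable exactly when $M$ accepts within $K$ steps.

There are $O_k(\log^2q)$ rules, and the number of premises is bounded in terms of $M$. Lemma 12 gives a system with $O_k(q\log^4q)$ constraints. Each constraint is computed from indices of $O_k(\log q)$ bits and at most one input symbol. Enumerating $v$ in increasing order for each rule, coordinate, and letter requires only $O_k(\operatorname{polylog}q)$ scans of the input. This gives the stated time and space bounds. □
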